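\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}

\def\DS{\textsc{DoubleSqueeze}}
\def\OS{\textsc{OverSqueeze}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bg}{\bm{g}}
\newcommand{\be}{\bm{e}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bd}{\bm{\delta}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{\OS: Minimax-Optimal Parallel Stochastic Gradient Descent\\ with Double-pass Bounded-Error Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
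\maketitle

\begin{abstract}
In parameter-server training, both the workers and the server can compress what they send. The \DS{} algorithm of Tang et al.\ does so with any compressor whose error is at most $\epsilon$ in root mean square, and converges on smooth non-convex problems at the rate $\sigma/\sqrt{nT}+\epsilon^{2/3}/T^{2/3}+1/T$. We determine the best possible performance with such compressors. Since enlarging the messages makes a fixed error negligible, we limit their root-mean-square size to $B$. For $B\ge2\epsilon$, the number of iterations needed to reach $\E\|\nabla f\|^2\le\tau$ is
\[
\Theta\left(\frac1\tau\left[1+\frac{\sigma^2}{n\tau}+\frac{\log(2+\sigma^2/\tau)}{\log(B/\epsilon)}\right]\right).
\]
We prove three things: 1) an algorithm that amplifies its stored error attains this bound, which removes the $T^{-2/3}$ term; 2) no algorithm does better, even with randomized and nonlinear coding, so the logarithm is necessary; 3) if the error is at most $\epsilon$ on every call, the rate of uncompressed SGD is attainable with messages of size $O(\epsilon)$.
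\end{abstract}

\section{Introduction}

Training a large model usually involves many machines, and the traffic between them often limits the speed. In the data-parallel setting, $n$ workers cooperate to solve
\begin{equation}\label{eq:main}
\min_{\bx\in\R^d}\quad f(\bx)=\frac1n\sum_{i=1}^n\E_{\zeta\sim\cD_i}F(\bx;\zeta),
\end{equation}
where worker $i$ samples from its own distribution $\cD_i$. In parallel SGD, a server averages one stochastic gradient from each worker and broadcasts the result. After $T$ iterations with gradient variance $\sigma^2$, the expected squared gradient norm is of order $\sigma/\sqrt{nT}+1/T$.

To save bandwidth, a node can send a compressed vector $Q_\omega[\bv]$ in place of $\bv$. Error compensation \citep{seide} stores the error $\bd=\bv-Q_\omega[\bv]$ and adds it to the next message. \DS{} \citep{tang19} uses this device in both directions. Its analysis asks nothing of the compressor except that the errors be bounded by some $\epsilon$, and yields
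\begin{equation}\label{eq:old}
\frac1T\sum_{t<T}\E\|\nabla f(\bx_t)\|^2\lesssim\frac{\sigma}{\sqrt{nT}}+\frac{\epsilon^{2/3}}{T^{2/3}}+\frac1T .
\end{equation}
Because of the middle term, \eqref{eq:old} shows a linear speedup only once $T\gtrsim n^3$.

How much of this term is unavoidable? The question requires a limit on the messages. Multiplying every message by $a$ before compression turns $\epsilon$ into $\epsilon/a$, but for a rounding or threshold compressor this just means sending more bits. We therefore fix the size $B$ of the vectors given to the compressor. For $B=O(\epsilon)$, rescaling is limited to $a\lesssim\epsilon/\sigma$ and leaves a term $(\sigma/T)^{2/3}$ in \eqref{eq:old}.

Our contributions are the following.
\begin{itemize}
\item \textbf{Logarithmic cost of compression:} The proposed \OS{} algorithm replaces $\epsilon^{2/3}/T^{2/3}$ by $\log(2+\epsilon^2T)/T$ without rescaling the gradients. With a tuned scale it works for every $B>\epsilon$, and its complexity depends on $\epsilon$ only through $\log(B/\epsilon)$.
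\item \textbf{A matching lower bound for all algorithms:} For $B\ge2\epsilon$ this complexity is optimal up to an absolute constant. For $B=2\epsilon$, linear speedup begins at $T\asymp n\log^2n$, even if all workers sample from the same distribution. To our knowledge, this is the first minimax characterization for bounded-error compression.
\item \textbf{No cost for surely bounded errors:} If every error has norm at most $\epsilon$, a coding scheme with $B=15\epsilon$ attains $\sigma/\sqrt{nT}+1/T$. The logarithm is thus the price of errors that are bounded only on average.
\end{itemize}

\paragraph{Notations and definitions}
\begin{itemize}
\item $f_i(\bx)=\E_{\zeta\sim\cD_i}F(\bx;\zeta)$, and $\Delta>0$ is an upper bound on $f(\bx_0)-\inf f$.
\item $\tau$ is the target for $\E\|\nabla f\|^2$. We write $\nu=\sigma^2/\tau$ and $\mu=B/\epsilon$.
\item $\|\cdot\|$ is the Euclidean norm, $[M]=\{1,\dots,M\}$, and $\log$ is the natural logarithm.
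\item $\lesssim$, $\gtrsim$ and $\asymp$ hide constant factors.
\end{itemize}

\section{Related Work}

\subsection{Distributed Learning}
Without compression, minibatch SGD needs $O(\frac{L\Delta}{\tau}(1+\frac\nu n))$ iterations on $L$-smooth problems \citep{ghadimi}, and this is optimal \citep{carmon,arjevani}. From the last two papers we borrow the use of a chain of hidden directions and of a smooth map into a ball. The cutoff that confines the noise to one link of the chain follows \citet{arjevani}. We combine these tools with additive secret sharing, a standard cryptographic device (cf.\ \citealp{shamir}).

\subsection{Compressed Communication Learning}
\citet{sahu} study \emph{absolute} compressors, which satisfy $\E_\omega\|Q_\omega[\bv]-\bv\|^2\le\epsilon^2$ for all $\bv$. They stress that convergence is governed by the total squared error. Their non-convex guarantee, like that of \citet{fatkhullin} for a momentum method with such compressors, retains a $T^{-2/3}$ term. With exact gradients, a diminishing scaling factor gives $O(1/T)$ under absolute errors \citep{yi,wang}. \citet{xie} obtain the order $1/\sqrt{nT}$ with stochastic gradients and mixed relative and absolute errors. These works do not determine the best rate for a given message size.

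Amplifying a residual and sending it again is a classical idea. It underlies the feedback code of \citet{sk} and the $\beta$-encoder of \citet{daubechies}, and our algorithm uses it too. Theorem~\ref{thm:sure} uses unbiased rounding to the vertices of a convex hull, as in \citet{gandikota}.

\subsection{Error-Compensated SGD}
Most analyses of error compensation concern \emph{contractive} compressors, whose error is a fraction of the input \citep{stich,karimireddy,richtarik,fatkhullin}. The work closest to ours is NEOLITHIC \citep{huang,he}. It holds the model fixed while residuals are compressed repeatedly, and comes within a logarithmic factor of a lower bound for zero-respecting algorithms. We adopt its epoch structure. For contractive compressors our upper bound is of the same type, and we claim no gain there. An absolute compressor can be made contractive by normalizing its input, but that needs an uncompressed side message and an error bound for each input. We assume neither.

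The lower bounds of \citet{huang} and \citet{he} contain no logarithm in the non-convex case. Ours does, and it covers all randomized algorithms. It does not close the gap in their model, which requires both $L$-smooth local functions and fixed compression operators. Each of our two logarithmic constructions meets only one of these requirements.

\section{Parallel Over-Compensated Algorithms}

We first specify the communication model and the algorithm. We then list compressors to which it applies and derive its global update.

\subsection{Algorithm Description}\label{sec:model}
In iteration $t$ of a \emph{method}, each worker $i$ picks a point and obtains one stochastic gradient there. It forms $\bv_t^{(i)}\in\R^d$ and sends $Q_{\omega_t^{(i)}}[\bv_t^{(i)}]$ to the server. The server then forms $\bv_t\in\R^d$ and broadcasts $Q_{\omega_t}[\bv_t]$. Each sender observes its own error,
\[
\bd_t^{(i)}=\bv_t^{(i)}-Q_{\omega_t^{(i)}}[\bv_t^{(i)}],\qquad \bd_t=\bv_t-Q_{\omega_t}[\bv_t].
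\]
A node may base its choices on everything it has seen and on private or shared random bits. After $T\ge1$ iterations, a designated node outputs $\hat\bx$.

\OS{} is built from a \emph{pass}, which conveys the mean of $m$ vectors $\bg_1,\dots,\bg_m$ in $3m$ iterations. A pass has a scale $a>0$ and an amplification factor $\beta\ge1$. We number its iterations by $s$ and set $\bd_0=\bm0$.
\begin{itemize}
\item (\textbf{Sender: Compensate}) For $s\le m$, compress and send $\bv_s=a\bg_s+\bd_{s-1}$.
\item (\textbf{Sender: Amplify}) For $m<s\le3m$, compress and send $\bv_s=\beta\bd_{s-1}$.
\item (\textbf{Receiver: Decode}) Maintain
$\bm Y_s=\frac1{am}\sum_{r\le s}\beta^{-\max\{r-m,0\}}Q_\omega[\bv_r]$, and return $\frac1m\sum_{s=2m+1}^{3m}\bm Y_s$.
\end{itemize}
The final averaging protects against errors that are concentrated on a few iterations. Each epoch of Algorithm~\ref{alg} has one pass in each direction. An idle node compresses the zero vector, and its message is ignored.

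\begin{algorithm}[t]
\caption{\OS}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bx_0$, learning rate $\gamma$, pass parameters $a,\beta,m$, and $T\ge6m$. Set $K=\lfloor T/(6m)\rfloor$.
\FOR{$k=0,\dots,K-1$}
\STATE \textbf{On worker $i$:} run a pass on $m$ fresh stochastic gradients at $\bx_k$.
\STATE \textbf{On parameter server:} decode the $n$ passes and average them into $\tilde\bg_k$.
\STATE \textbf{On parameter server:} run a pass on $m$ copies of $\tilde\bg_k$.
\STATE \textbf{On worker $i$:} decode this pass into $\hat\bg_k$ and set $\bx_{k+1}=\bx_k-\gamma\hat\bg_k$.
\ENDFOR
\STATE \textbf{Output:} $\hat\bx$, drawn uniformly from $\bx_0,\dots,\bx_{K-1}$ with fresh randomness.
\end{algorithmic}
\end{algorithm}

\subsection{Compression options}
The compressor may be biased, may be correlated across workers, and may depend on the whole past. Three families are covered.
\begin{itemize}
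\item \textbf{Absolute compressors:} deterministic or randomized rounding to a grid, and hard thresholding.
\item \textbf{Contractive compressors:} top-$k$ and unscaled random-$k$ sparsification, for which $\E_\omega\|Q_\omega[\bv]-\bv\|^2\le\alpha^2\|\bv\|^2$ with $\alpha<1$.
\item \textbf{Mixed compressors:} those with $\E_\omega\|Q_\omega[\bv]-\bv\|^2\le\alpha^2\|\bv\|^2+\epsilon_0^2$ and $\alpha<1$.
\end{itemize}

\subsection{Mathematical form of the updating rule by \OS}
Substituting $Q_\omega[\bv_r]=\bv_r-\bd_r$ makes the decoder's sum telescope:
\[
\bm Y_s=\frac1m\sum_{r=1}^m\bg_r-\frac{\beta^{m-s}}{am}\bd_s\qquad(m\le s\le 3m).
\]
A pass therefore returns the mean of its inputs minus a residual $\be$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:res}
\be=\frac1{am^2}\sum_{s=2m+1}^{3m}\beta^{m-s}\bd_s
\quad\text{satisfies}\quad
\|\be\|^2\le\frac{1}{a^2m^3\beta^{2m}}\sum_{s=2m+1}^{3m}\|\bd_s\|^2 .
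\end{equation}
In epoch $k$, let $\bar\be_k$ be the mean of the workers' residuals and $\be_k$ the server's residual. Write the mean of the $nm$ stochastic gradients as $\nabla f(\bx_k)+\bm\xi_k$. Then
\begin{equation}\label{eq:update}
\tilde\bg_k=\nabla f(\bx_k)+\bm\xi_k-\bar\be_k,\qquad
\bx_{k+1}=\bx_k-\gamma\big(\nabla f(\bx_k)+\bm\xi_k-\Omega_k\big),\qquad \Omega_k:=\bar\be_k+\be_k .
\end{equation}

\section{Convergence Analysis}

We state the assumptions, then the upper bounds, then the lower bound. All proofs are in the Supplementary.

\begin{assumption}\label{ass}
The following hold.
\begin{enumerate}
\item \textbf{Lipschitzian gradient:} $\nabla f$ is $L$-Lipschitz, and $f(\bx_0)-\inf f\le\Delta$.
\item \textbf{Bounded variance:} Samples are independent of each other and of the past. For all $i$ and $\bx$,
\[
\E_{\zeta\sim\cD_i}\nabla F(\bx;\zeta)=\nabla f_i(\bx),\qquad \E_{\zeta\sim\cD_i}\|\nabla F(\bx;\zeta)-\nabla f(\bx)\|^2\le\sigma^2 .
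\]
\item \textbf{Bounded average error:} For some $\epsilon>0$, the run satisfies
\[
\frac1{nT}\sum_{t,i}\E\|\bd_t^{(i)}\|^2\le\epsilon^2,\qquad\frac1T\sum_t\E\|\bd_t\|^2\le\epsilon^2 .
\]
\end{enumerate}
\end{assumption}

These are the conditions used by \citet{tang19}, with the error bound relaxed from each message to the average.\footnote{Their assumption is printed with first moments of the errors, but their proof uses second moments.} A method has \emph{message size} $B$ if, whenever Assumption~\ref{ass} holds,
\[
\frac1{nT}\sum_{t,i}\E\|\bv_t^{(i)}\|^2\le B^2,\qquad\frac1T\sum_t\E\|\bv_t\|^2\le B^2 .
\]
The third condition refers to the run, and amplification might seem to endanger it. The next lemma derives it from a property of the compressor, without bounded gradients.

\begin{lemma}\label{lem:boot}
Let a method have message size $B$, and let conditions 1 and 2 hold. Suppose that each call of the compressor satisfies $\E\|\bd\|^2\le\alpha^2\E\|\bv\|^2+\epsilon_0^2$, where $\alpha^2B^2+\epsilon_0^2\le\epsilon^2$. Then condition 3 holds.
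\end{lemma}

For $\alpha<1$ such a pair with $B>\epsilon$ always exists. For $B\le\epsilon$, the case $\alpha=1$, $\epsilon_0=0$ admits $Q\equiv\bm0$, which blocks all communication. So $B>\epsilon$ is the range of interest.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, let $0<\gamma\le1/(2L)$ and $E:=12\epsilon^2/(am\beta^m)^2$. The output of \OS{} satisfies
\[
\cG:=\E\|\nabla f(\hat\bx)\|^2\le\frac{24m\Delta}{\gamma T}+\frac{2L\gamma\sigma^2}{nm}+4E .
\]
In each direction, the root-mean-square norm of the vectors given to the compressor is at most $a(\sigma+\sqrt{\cG}+\sqrt E)+\beta\epsilon$.
\end{theorem}

Both corollaries below use the learning rate
\begin{equation}\label{eq:gamma}
\gamma=\Big(2L+\frac{\sigma}{3m}\sqrt{\frac{LT}{n\Delta}}\Big)^{-1}.
\end{equation}
The first leaves the gradients unscaled and compares directly with \eqref{eq:old}.

\begin{corollary}\label{cor:unit}
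Under Assumption~\ref{ass}, take $a=1$, $\beta=2$ and $m=\lceil\log_4(2+\epsilon^2T/(L\Delta))\rceil$, and output $\bx_0$ if $T<6m$. With $L$ and $\Delta$ regarded as constants,
\[
\E\|\nabla f(\hat\bx)\|^2\lesssim\frac{\sigma}{\sqrt{nT}}+\frac{\log(2+\epsilon^2T)}{T}.
\]
\end{corollary}

\begin{corollary}\label{cor:opt}
Let $B>\epsilon$ and $0<\tau\le 2L\Delta$. Take
\[
\beta=\sqrt\mu,\qquad a=\frac{B-\beta\epsilon}{\sigma+2\sqrt\tau},\qquad m=\Big\lceil\frac{5+\log(1+\nu)}{\log\mu}\Big\rceil,\qquad
T\ge\frac{L\Delta}{\tau}\max\Big\{144m,\frac{1764\,\nu}{n}\Big\}.
\]
Then \OS{} has message size $B$, and $\E\|\nabla f(\hat\bx)\|^2\le\tau$ under Assumption~\ref{ass}. Hence $O(T^\star)$ iterations suffice, where
\[
T^\star:=\frac{L\Delta}{\tau}\left(1+\frac\nu n+\frac{\log(2+\nu)}{\log\mu}\right).
\]
\end{corollary}

The converse applies to every method of Section~\ref{sec:model}. The method may know all parameters, and it must work in every dimension.

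\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $B>\epsilon$ and $0<\tau\le cL\Delta$. Suppose that a $T$-iteration method with message size $B$ achieves $\E\|\nabla f(\hat\bx)\|^2\le\tau$ whenever Assumption~\ref{ass} holds.
\begin{enumerate}
\item[(i)] If $B\ge2\epsilon$, then $T\ge cT^\star$. If also $\nu\ge n$, this remains true when attention is restricted to $\cD_1=\dots=\cD_n$.
\item[(ii)] For any $B>\epsilon$, if $n\ge2$ and $\nu\ge C$, then
\[
T\ge c\,\frac{L\Delta}{\tau}\left(1+\frac\nu n+\frac{\log\min\{n,\nu\}}{\log\mu}\right).
\]
\end{enumerate}
The hard instances leave the server's messages uncompressed.
\end{theorem}

A stronger error condition removes the logarithm.

\begin{theorem}\label{thm:sure}
Let conditions 1 and 2 hold, and let $\|Q_\omega[\bv]-\bv\|\le\epsilon$ for all $\bv$ and $\omega$. There is a method whose messages have root-mean-square norm at most $15\epsilon$ in each direction and whose output satisfies
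\[
\E\|\nabla f(\hat\bx)\|^2\le35\left(\sigma\sqrt{\frac{L\Delta}{nT}}+\frac{L\Delta}{T}\right).
\]
\end{theorem}

We draw the following conclusions.
\begin{itemize}
\item (\textbf{Comparison to \DS}) The last two terms of \eqref{eq:old} equal $(1+(\epsilon^2T)^{1/3})/T$. Corollary~\ref{cor:unit} replaces the cube root by a logarithm. In both bounds an iteration allows one sample per worker and one compressed message per node.
\item (\textbf{Optimality}) For $B\ge2\epsilon$ and $\tau\le cL\Delta$, the minimax complexity is $\Theta(T^\star)$ for all $n$ and $\sigma$. For $\epsilon<B<2\epsilon$ the bounds still match, uniformly in $B/\epsilon$, when $n\ge2$ and $C\le\nu\le n^2$.
\item (\textbf{Linear Speedup}) Fix $L,\Delta,\sigma>0$ and $B=2\epsilon$, and let $n\ge2$. The term $\nu/n$ dominates $T^\star$ exactly when $\nu\gtrsim n\log n$, that is, when $T\gtrsim n\log^2n$. The corresponding threshold is $n^3$ for \eqref{eq:old} and $n$ without compression.
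\item (\textbf{Absolute compressors}) Theorem~\ref{thm:sure} matches the uncompressed lower bound. It extends to randomized absolute compressors, with $2\epsilon$ in place of $\epsilon$, if the sender may redraw $\omega$ until the error is at most $2\epsilon$. By Markov's inequality this takes at most $4/3$ draws on average. Unlike \OS, the method of Theorem~\ref{thm:sure} is not claimed to be computationally efficient.
\end{itemize}

\section{Conclusion}
Amplifying the stored error removes the $T^{-2/3}$ term from double-pass error compensation. When messages may be at least twice as large as the errors, the resulting complexity is optimal among all algorithms, including its logarithm. The logarithm disappears if every error is bounded. Our results are theoretical. They leave open the exact complexity as $B/\epsilon\to1$ outside the range $C\le\nu\le n^2$.

\newpage
\appendix
\begin{center}{\Huge\bf Supplementary}\end{center}

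\section{Proof to Lemma~\ref{lem:boot}}
\begin{proof}
A run has $2T$ communication steps, alternately up and down. Let run $r$ use the given compressors in the first $r$ steps and exact communication afterwards. It shares with the true run the inputs of steps $1,\dots,r+1$ and the errors of steps $1,\dots,r$.

Run $0$ satisfies condition 3. Suppose run $r$ does. Then its messages obey the bound $B$. So the true inputs of steps $1,\dots,r+1$ have total expected squared norm at most $nTB^2$ for the workers and $TB^2$ for the server. Both error averages of run $r+1$ are therefore at most $\alpha^2B^2+\epsilon_0^2\le\epsilon^2$. By induction, condition 3 holds for run $2T$, which is the true run.
\end{proof}

\section{Proof to Theorem~\ref{thm:main}}
\begin{proof}
Given the past before epoch $k$, the vector $\bm\xi_k$ is the mean of $nm$ independent centered vectors $\nabla F(\bx_k;\zeta)-\nabla f_i(\bx_k)$. Each has second moment at most $\sigma^2$, because the mean minimizes the expected squared distance. Thus $\bm\xi_k$ is conditionally centered and $\E\|\bm\xi_k\|^2\le\sigma^2/(nm)$.

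Since $K\ge T/(12m)$, inequality \eqref{eq:res}, convexity and condition 3 give
\begin{equation}\label{eq:E}
\frac1K\sum_k\E\|\bar\be_k\|^2\le E,\qquad\frac1K\sum_k\E\|\be_k\|^2\le E,\qquad\frac1K\sum_k\E\|\Omega_k\|^2\le4E .
\end{equation}
Write $\nabla_k=\nabla f(\bx_k)$. Smoothness and \eqref{eq:update} imply
\begin{align}
\E f(\bx_{k+1})-\E f(\bx_k)
&\le-\gamma\E\langle\nabla_k,\nabla_k-\Omega_k\rangle+L\gamma^2\E\|\nabla_k-\Omega_k\|^2+L\gamma^2\E\|\bm\xi_k\|^2\nonumber\\
&\le-\frac\gamma2\E\|\nabla_k\|^2+\frac\gamma2\E\|\Omega_k\|^2+L\gamma^2\E\|\bm\xi_k\|^2 .\label{eq:descent}
\end{align}
The second step uses $2\langle\nabla_k,\nabla_k-\Omega_k\rangle=\|\nabla_k\|^2+\|\nabla_k-\Omega_k\|^2-\|\Omega_k\|^2$ and $L\gamma\le1/2$. No independence between $\Omega_k$ and $\bm\xi_k$ is needed. Summing over $k$ and dividing by $\gamma K/2$ proves the bound on $\cG$.

Every vector given to the compressor has the form $a\bg+\beta'\bd$. Here $\bg$ is an input of the pass or zero, $\bd$ is the sender's previous error, and $\beta'\in\{0,1,\beta\}$. Averaged over all iterations, the workers' inputs have root-mean-square norm at most $\sigma+\sqrt\cG$. By \eqref{eq:update} and \eqref{eq:E}, the server's have at most $\sigma+\sqrt\cG+\sqrt E$. Minkowski's inequality and condition 3 give the second claim.
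\end{proof}

\subsection{Proof to Corollaries~\ref{cor:unit} and~\ref{cor:opt}}
\begin{proof}
With the learning rate \eqref{eq:gamma}, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:tuned}
\cG\le14\sigma\sqrt{\frac{L\Delta}{nT}}+\frac{48mL\Delta}{T}+4E .
\end{equation}
In Corollary~\ref{cor:unit}, $4E\le48\epsilon^2/4^m\le48L\Delta/T$, which proves the claim for $T\ge6m$. For $T<6m$ we have $\|\nabla f(\bx_0)\|^2\le2L\Delta\le12mL\Delta/T$.

In Corollary~\ref{cor:opt}, $T\ge6m$ holds, and the first two terms of \eqref{eq:tuned} are each at most $\tau/3$. Put $\lambda=\log\mu$. Using $\mu-\sqrt\mu\ge\lambda/2$ and $(\sigma+2\sqrt\tau)^2\le5\tau(1+\nu)$, we get
\[
4E=\frac{48(\sigma+2\sqrt\tau)^2}{(\mu-\sqrt\mu)^2m^2\mu^m}\le\frac{960\,\tau(1+\nu)}{(m\lambda)^2e^{m\lambda}}\le\frac{960\,\tau}{25e^5}<\frac\tau3 .
\]
Hence $\cG\le\tau$ and $E\le\tau$. The message size is at most $a(\sigma+2\sqrt\tau)+\beta\epsilon=B$.
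\end{proof}

\section{Proof to Theorem~\ref{thm:lower}}

We build an objective that hides $N\asymp L\Delta/\tau$ directions, which must be found in order. Each direction is split into $M$ shares, and a stochastic gradient reveals at most one share. Finding a direction requires all of its shares. The error budget lets the compressor withhold some share from every node for about $\log M/\log\mu$ iterations.

\subsection{The objective}
Let $\phi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Its derivative is Lipschitz, with $0\le\phi'\le3/2$ and $(\phi')^2\le12\phi$. Put $\Gamma(z)=\phi(16z-1)$ and $\Psi(z)=\phi(8z-1)$. Thus $\Gamma$ rises from $0$ to $1$ on $[\frac1{16},\frac18]$, and $\Psi$ does so on $[\frac18,\frac14]$.

Fix unit vectors $\bu_1,\dots,\bu_N\in\R^D$. For $\by=(\by_1,\dots,\by_N)\in\R^{ND}$ define
\[
s_j=\sqrt{1+\|\by_j\|^2},\qquad\bm\rho_j=\by_j/s_j,\qquad z_j=\langle\bu_j,\bm\rho_j\rangle,\qquad\Theta_j=\prod_{l=j}^N(1-\Gamma(z_l)),
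\]
with the conventions $z_0=1$ and $z_{N+1}=-1$. For $\bw=(\bw_1,\dots,\bw_N)$ let
\begin{align*}
H(\by)&=\frac12\|\by\|^2-\sum_{j=1}^N\Psi(z_{j-1})(1+z_j),\\
H(\by;\bw)&=H(\by)-\sum_{j=1}^N\Psi(z_{j-1})\,\Theta_j\,\langle\bw_j-\bu_j,\bm\rho_j\rangle .
\end{align*}

\begin{lemma}\label{lem:H}
\begin{enumerate}
\item[(a)] $H(\bm0)-\inf H\le2N$, and $\nabla H$ is $\ell$-Lipschitz for an absolute constant $\ell$.
\item[(b)] If $z_N<1/4$, then $\|\nabla H(\by)\|\ge1/5$.
\item[(c)] For each $\by$ there is a $j$ such that $\|\nabla H(\by;\bw)-\nabla H(\by)\|\le70\|\bw_j-\bu_j\|$ for all $\bw$.
\item[(d)] On the open set $U_j=\{\by:z_l<1/16\text{ for all }l\ge j\}$, the function $H(\cdot;\bw)$ agrees with a differentiable function $H^{[j]}(\cdot;\bw)$ on $\R^{ND}$ that is determined by $\bu_1,\dots,\bu_{j-1}$ and $\bw_1,\dots,\bw_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $H(\bm0)=-1$ and $H\ge-2N$. The Jacobian of $\bm\rho_j$ is $(I-\bm\rho_j\bm\rho_j^\top)/s_j$, whose norm is at most $1$. Block $j$ of the gradient is
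\[
\nabla_jH=\by_j-c_j\frac{\bu_j-z_j\bm\rho_j}{s_j},\qquad c_j=\Psi(z_{j-1})+\Psi'(z_j)(1+z_{j+1}).
\]
Each of $c_j$, $z_j$, $\bm\rho_j$ and $1/s_j$ is bounded and Lipschitz in $(\by_{j-1},\by_j,\by_{j+1})$, with absolute constants. Summing squares over the blocks gives the claim.

(b) Take the first $j\ge1$ with $z_j<1/4$. Then $\Psi(z_{j-1})=1$, so $c_j\ge1$. Dropping the index $j$ and using $\|\bm\rho\|^2=1-s^{-2}$, we find
\[
\langle\nabla_jH,\bm\rho-\bu\rangle=s(1-z)-\frac1s+\frac{c_j}s\Big(1-z^2-\frac z{s^2}\Big)\ge s(1-z)-\frac{z^2}s-\frac z{s^3},
\]
because the bracket is nonnegative for $-1<z<1/4$. The right side is at least $1-2z-z^2\ge7/16$ if $z\ge0$, and at least $1+|z|-z^2\ge1$ if $z<0$. Finally, $\|\bm\rho-\bu\|\le2$.

(c) Let $j-1$ be the last index in $\{0,\dots,N\}$ with $z_{j-1}>1/8$. For $l<j$, the factor $\Theta_l$ vanishes near $\by$. For $l>j$, we have $\Psi(z_{l-1})=\Psi'(z_{l-1})=0$. So only term $j$ contributes to the difference of gradients, and no term does if $j=N+1$. Since $(\Gamma')^2\le3072\,\Gamma$,
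\[
\|\nabla\Theta_j\|^2\le3072\sum_{l\ge j}\Gamma(z_l)\prod_{l'\ge j,\ l'\ne l}(1-\Gamma(z_{l'}))\le3072<56^2 .
\]
The sum is at most $1$ because it is the probability that exactly one of several independent events occurs. With $|\Psi'|\le12$, the product rule gives the constant $12+56+1\le70$.

(d) On $U_j$ we have $\Psi(z_l)=\Gamma(z_l)=0$ for all $l\ge j$. Substitute these zeros into the formula. The terms beyond $j$ vanish, and the two terms with index $j$ combine into $-\Psi(z_{j-1})(1+\langle\bw_j,\bm\rho_j\rangle)$. The earlier terms no longer involve $\bu_j,\dots,\bu_N$.
\end{proof}

\subsection{Splitting a direction into shares}
Let $R=2^{11}$. Draw $\bu$ uniformly from $D^{-1/2}\{\pm1\}^D$. Independently, draw $\bb_1,\dots,\bb_{M-1}$ i.i.d.\ uniformly from $D^{-1/2}[-R,R]^D$, and set $\bb_M=\bu-\sum_{J<M}\bb_J$. The shares $\bb_J$ sum to $\bu$, and each has norm at most $RM$.

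\begin{lemma}\label{lem:share}
Fix $J\in[M]$. Let $\bm p$, with $\|\bm p\|\le1$, be a function of the shares other than $\bb_J$ and of independent randomness. Then
$\Pr(\langle\bu,\bm p\rangle\ge1/16)\le\eta_D:=2\exp(-D/2^{21})$.
\end{lemma}

\begin{proof}
Suppose $J<M$. The other shares are functions of $\bu-\bb_J$ and of variables independent of $(\bu,\bb_J)$. Condition on all of these and on the independent randomness. Let $A$ be the set of coordinates at which $\sqrt D(\bu-\bb_J)$ lies outside $[1-R,R-1]$. Inside that interval both signs give the same density, so the coordinates of $\bu$ outside $A$ remain independent and symmetric. If $J=M$, the same holds with $A=\emptyset$.

Each coordinate belongs to $A$ independently with probability at most $1/R$. By Hoeffding's inequality, $|A|\le2D/R$ except with probability $e^{-2D/R^2}$. In that case $A$ contributes at most $\sqrt{|A|/D}\le1/32$ to the inner product. By Hoeffding's inequality again, the other coordinates contribute $1/32$ or more with probability at most $e^{-D/2048}$.
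\end{proof}

\subsection{One direction per phase}
A \emph{plan} consists of distributions $\cD_i$ on $\{0,1,\dots,M\}$ and a rule. We require $\pi_J:=\frac1n\sum_i\cD_i(J)>0$ for $J\in[M]$. In each iteration the workers draw fresh indices from their distributions. From the draws and its own coins, the rule decides which workers' messages are \emph{erased} and whether the current \emph{phase} ends with this iteration. An erased message is compressed to $\bm0$, and all other messages are exact. The rule restarts after each phase, so all phase lengths have the law of a single variable $\Lambda$. We call the record of draws, erasures and phases the \emph{schedule}. It is independent of the objective and of the method. A plan must have two properties.
\begin{itemize}
\item[(P1)] Given the earlier schedule and the current draws, each message is erased with probability at most $\mu^{-2}$.
\item[(P2)] For each iteration $t$ and worker $i$, some $J\in[M]$ satisfies the following during the part of $t$'s phase that precedes $t$. Worker $i$ does not draw $J$, and any worker that draws $J$ has all its messages erased from that draw on.
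\end{itemize}

Given a plan, set $h=50\sqrt\tau$ and $N=\lfloor L\Delta/(2\ell h^2)\rfloor$. For small enough $c$, we have $N\ge1$ and $N\gtrsim L\Delta/\tau$. For each level $j\in[N]$, independently draw $\bu_j$ and its shares $\bb_{j,J}$. We call these the \emph{secrets}. Put $\bw_{j,0}=\bm0$, $\bw_{j,J}=\bb_{j,J}/\pi_J$ and $\bw^\zeta=(\bw_{j,\zeta})_{j\le N}$, and define
\[
F(\bx;\zeta)=\frac{\ell h^2}{L}\,H\Big(\frac{L\bx}{\ell h};\bw^\zeta\Big),\qquad\bx_0=\bm0 .
\]
Let $V$ bound $\E_{\zeta\sim\cD_i}\|\bw_{j,\zeta}-\bu_j\|^2$ for all $i$, all $j$ and all values of the secrets.

\begin{lemma}\label{lem:plan}
Suppose a plan has $V\le2^{-24}\nu$ and $\Pr(\Lambda\ge k)\ge1/20$. Then the method in Theorem~\ref{thm:lower} has $T\ge kN/80$.
\end{lemma}

\begin{proof}
\emph{The instance satisfies Assumption~\ref{ass}.} Fix the secrets. The function $H(\by;\bw)$ is affine in $\bw$, and $\sum_J\pi_J\bw_{j,J}=\bu_j$. Hence $f(\bx)=\frac{\ell h^2}{L}H(\by)$ and $\nabla f(\bx)=h\nabla H(\by)$, where $\by=L\bx/(\ell h)$. Condition 1 follows from Lemma~\ref{lem:H}(a). Condition 2 follows from Lemma~\ref{lem:H}(c), since $70^2h^2V\le2^{24}\tau V\le\sigma^2$. By (P1), every call satisfies $\E\|\bd\|^2\le\mu^{-2}\E\|\bv\|^2$. Lemma~\ref{lem:boot} then gives condition 3.

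\emph{Few phases elapse.} Suppose $T<kN/80$, so that $T+1\le kN/40$. Let $X$ count the phases of length at least $k$ among the first $N$. From $X\le N$ and $\E X\ge N/20$ we get $\Pr(X\ge N/40)\ge1/40$. On this event, iteration $T+1$ lies in one of the first $N$ phases. Fix such a schedule and all random bits of the method, so that only the secrets are random. Regard the output as a query made in iteration $T+1$, and express all queries in the variable $\by$.

\emph{Direction $j$ is not found in phase $j$.} Consider a modified run in which the queries of phase $j$ are answered using $H^{[j]}(\cdot;\bw^\zeta)$. Take a query made by worker $i$ in iteration $t$ of phase $j$, and let $J$ be given by (P2). If the query is an output of the server, take any $i$. Let $Z$ consist of the secrets of all levels below $j$ and the shares $\bb_{j,J'}$ with $J'\ne J$.

Everything seen before phase $j$ is a function of $Z$. By induction over the iterations of phase $j$ before $t$, the views of the server and of all workers that have not yet drawn $J$ remain functions of $Z$. Indeed, such workers receive gradients determined by $Z$, by Lemma~\ref{lem:H}(d), and every other worker's message arrives as $\bm0$. So the query is a function of $Z$. Lemma~\ref{lem:share} gives $\Pr(z_j\ge1/16)\le\eta_D$. The same bound holds for each $l>j$, since the query is independent of level $l$.

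Choose $D$ so that $(nT+1)N\eta_D\le1/2$. With probability at least $1/2$, every query of every phase $j$ in the modified run lies in $U_j$. On this event the modified and true runs coincide, by Lemma~\ref{lem:H}(d) and induction on $t$. The output then has $z_N<1/16$, and Lemma~\ref{lem:H}(b) gives $\|\nabla f(\hat\bx)\|\ge h/5$. Averaging over everything,
\[
\E\|\nabla f(\hat\bx)\|^2\ge\frac1{40}\cdot\frac12\cdot\frac{h^2}{25}=\frac54\tau .
\]
Some fixed value of the secrets therefore contradicts the guarantee of the method.
\end{proof}

\subsection{Three plans}

\paragraph{Plan A: no compression.}
Let $M=1$, $k=1+\lfloor2^{-25}\nu/n\rfloor$ and $p=1/(1+2n(k-1))$. Every worker draws $1$ with probability $p$ and $0$ otherwise. Nothing is erased, and a phase ends when someone draws $1$. Properties (P1) and (P2) are immediate. Since $\bb_{j,1}=\bu_j$, we may take $V=(1-p)/p=2n(k-1)\le2^{-24}\nu$. Also $\Pr(\Lambda\ge k)\ge1-n(k-1)p\ge1/2$. Lemma~\ref{lem:plan} recovers the known bound
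\begin{equation}\label{eq:A}
T\gtrsim\frac{L\Delta}{\tau}\Big(1+\frac\nu n\Big).
\end{equation}

\paragraph{The rule for Plans B and C.}
Let $M\ge2$. In each iteration, toss one independent coin for each $J\in[M]$, with heads probability $\mu^{-2}$. A worker's \emph{label} is the first nonzero index it has drawn in the current phase, including the current draw. Its message is erased if it has a label and that label's coin shows heads. This gives (P1).

Let $S$ be the set of indices whose coins have all shown heads in the current phase. The phase ends as soon as $|S|\le1$ or some worker has drawn two different nonzero indices. Until then $S$ contains an index other than the label of worker $i$, and that index satisfies (P2).

Put $k=1+\lfloor\log M/(2\log\mu)\rfloor$. An index gets $k-1$ heads in a row with probability at least $1/M$. Split $[M]$ into two parts of size at least $M/3$. Independently, each part contains such an index with probability at least $1-e^{-1/3}>1/4$. Hence
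\begin{equation}\label{eq:S}
\Pr(\text{at least two indices get $k-1$ heads in a row})\ge1/16 .
\end{equation}

\paragraph{Plan B: different distributions.}
Let $n\ge2$, $\nu\ge C$ and $M=\min\{n,\lfloor\nu^{1/20}\rfloor\}$. Divide the workers into $M$ groups of size at least $n/(2M)$, and let group $J$ always draw $J$. Then $\pi_J\ge1/(2M)$, so $\|\bw_{j,J}-\bu_j\|\le3RM^2$. We may take $V=9R^2\nu^{1/5}$, which is at most $2^{-24}\nu$ for large $C$. Nobody draws two different indices, so \eqref{eq:S} gives $\Pr(\Lambda\ge k)\ge1/16$. By Lemma~\ref{lem:plan},
\begin{equation}\label{eq:B}
T\gtrsim\frac{L\Delta}{\tau}\cdot\frac{\log\min\{n,\nu\}}{\log\mu}.
\end{equation}

\paragraph{Plan C: one common distribution.}
Let $\mu\ge2$, $\nu\ge\max\{n,C\}$ and $M=\lfloor\nu^{1/20}\rfloor$. Then $k\le M$. Every worker draws a uniform element of $[M]$ with probability $p=1/(2k\sqrt n)$, and $0$ otherwise. Here $\pi_J=p/M$, and $\bw_{j,\zeta}$ has mean $\bu_j$. Its variance is at most its second moment, so we may take
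\[
V=p\,(RM^2/p)^2=2R^2M^4k\sqrt n\le2R^2\nu^{3/4}\le2^{-24}\nu
\]
for large $C$. The probability that some worker draws two nonzero indices in $k-1$ iterations is at most $nk^2p^2/2=1/8$. Draws and coins are independent, so $\Pr(\Lambda\ge k)\ge\frac78\cdot\frac1{16}>\frac1{20}$. By Lemma~\ref{lem:plan},
\begin{equation}\label{eq:C}
T\gtrsim\frac{L\Delta}{\tau}\cdot\frac{\log\nu}{\log\mu}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Part (ii) follows from \eqref{eq:A} and \eqref{eq:B}. For part (i), let $\mu\ge2$. If $n=1$ or $\nu<C$, then $\log(2+\nu)\lesssim1+\nu/n$, and \eqref{eq:A} suffices. Otherwise combine \eqref{eq:A} and \eqref{eq:B} with
\[
\log(2+\nu)\le\log\min\{n,\nu\}+\log(2+\nu/n).
\]
When $\nu\ge n$, use \eqref{eq:C} in place of \eqref{eq:B}. In Plans A and C all workers have the same distribution.
\end{proof}

\paragraph{Bounds on each message.}
One may prefer to impose both $\E\|\bd\|^2\le\epsilon^2$ and $\E\|\bv\|^2\le B^2$ on each message. The induction in Lemma~\ref{lem:boot} works in the same way, so Theorem~\ref{thm:lower} remains valid. In Corollary~\ref{cor:opt}, replace $\sigma+2\sqrt\tau$ by $\sigma+2\sqrt{T\tau}$ and $\log(1+\nu)$ by $\log(T+\nu)$. The proof again gives $\cG,E\le\tau$. Each message now obeys the bound $B$, because $\E\|\nabla f(\bx_k)\|^2\le T\cG$ and $\E\|\bar\be_k\|^2\le TE$ for every $k$. For fixed $L,\Delta,\sigma>0$ and $B\ge2\epsilon$, the required $T$ is polynomial in $\nu$, so the complexity is again $\Theta(T^\star)$.

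\section{Proof to Theorem~\ref{thm:sure}}
\begin{proof}
Let $\mathcal N\subset\R^d$ be a maximal set with pairwise distances at least $3\epsilon$. If a point of $\mathcal N$ is compressed, the receiver recovers it exactly as the nearest point of $\mathcal N$.

Every $\by$ lies in the convex hull of the finitely many points of $\mathcal N$ within distance $6\epsilon$ of it. Otherwise some unit vector $\bm\theta$ would satisfy $\langle\bm\theta,\bm c-\by\rangle<0$ for all those points $\bm c$. But maximality provides $\bm c\in\mathcal N$ with $\|\bm c-\by-3\epsilon\bm\theta\|<3\epsilon$. This point is within $6\epsilon$ of $\by$ and has $\langle\bm\theta,\bm c-\by\rangle>0$, a contradiction. So there is a random rounding $P(\by)\in\mathcal N$ with $\E P(\by)=\by$ and $\|P(\by)-\by\|\le6\epsilon$.

Put $r=L\Delta/T$, $G_1^2=\sigma^2+r$ and $G_2^2=\sigma^2/n+r$. In each iteration, worker $i$ computes a stochastic gradient $\bg^{(i)}$ at $\bx_t$ and gives $P(\epsilon\bg^{(i)}/G_1)$ to its compressor. The server decodes, multiplies by $G_1/\epsilon$ and averages, obtaining $\tilde\bg$. It gives $P(\epsilon\tilde\bg/G_2)$ to its compressor. The workers decode and multiply by $G_2/\epsilon$ to obtain $\hat\bg$, and set $\bx_{t+1}=\bx_t-\gamma\hat\bg$. All roundings use fresh independent randomness. The output is drawn uniformly from $\bx_0,\dots,\bx_{T-1}$.

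Both $\tilde\bg$ and $\hat\bg$ are conditionally unbiased for $\nabla f(\bx_t)$. Their variances are at most $(\sigma^2+36G_1^2)/n\le37G_2^2$ and $73G_2^2$, respectively. Take $\gamma=\sqrt r/(8LG_2)\le1/(8L)$. Summing \eqref{eq:descent} with $\Omega_k=\bm0$ gives
\[
\cG:=\E\|\nabla f(\hat\bx)\|^2\le\frac{2\Delta}{\gamma T}+146L\gamma G_2^2\le35\,G_2\sqrt r\le35\Big(\sigma\sqrt{\frac rn}+r\Big).
\]
In particular $\cG\le35G_2^2\le35G_1^2$. The workers' messages have root-mean-square norm at most $\epsilon(\sigma+\sqrt\cG)/G_1+6\epsilon\le13\epsilon$. The server's have at most $\epsilon\sqrt{\cG+37G_2^2}/G_2+6\epsilon\le15\epsilon$.
\end{proof}

\end{document}
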